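# Minimax Rates for Convex Geometry-Preserving Transport When Only One Space Is Simple

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing error bounds for the convex relaxation of fused Gromov–Wasserstein transport contain the empirical Wasserstein errors of both marginals, so the more complex space sets the rate. We show that one simple space suffices. If the source is $d$-dimensional, the optimal value is estimated from $n$ samples at rate $n^{-1/(d+1)}$ under Lipschitz assumptions, and at rate $n^{-2/(d+2)}$ on a manifold with smooth features. The target may be any compact metric space. More generally, the rate is $n^{-1/D}$ with $D=\max\{2,\ d/s+1/(1+\beta)\}$, where $s\in\{1,2\}$ is the smoothness on the source and $\beta\in[0,1]$ measures how well the target kernel factorizes. Euclidean targets of every dimension have $\beta=1$. Minimax lower bounds match these rates up to logarithmic factors. Thus, in contrast to classical optimal transport, the complex space adds between $1/2$ and $1$ to the exponent $d/s$, and no estimator avoids this cost.

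## 1 Introduction

Optimal transport (OT) is often used to compare objects of very different complexity, such as a surface and a cloud of high-dimensional embeddings. The fused Gromov–Wasserstein discrepancy [Vayer et al., 2020] takes both features and geometry into account, but it leads to a non-convex program.

Chung [2025] replaces its geometric term by a convex penalty, which measures how far a coupling is from intertwining two distance-kernel operators. Theorem 2 of that paper considers two laws with densities bounded above and below on one compact $d$-dimensional manifold. It bounds the error in the optimal value after $T$ Frank–Wolfe (FW) iterations by

$$\frac{8\alpha\,n_{\max}^2}{n_{\min}(T+1)}+C\left(W_2(\mathbb P_X,\hat{\mathbb P}_X)+W_2(\mathbb P_Y,\hat{\mathbb P}_Y)\right).\tag{1}$$

Chung et al. [2026] extend the method to two different metric spaces, under the name convex distance operator transport. Assuming that an optimal plan has Lipschitz conditional laws, they bound the risk of a lifted plan by $32\alpha n_{\min}/(T+3)$ plus the $W_1$ errors of the marginals. Both bounds become arbitrarily slow as the dimension of either marginal grows.

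Classical OT behaves better: its empirical value converges at the rate of the *simpler* space [Hundrieser et al., 2024]. Analogous results hold for Gromov–Wasserstein distances on Euclidean spaces [Zhang et al., 2024], and between a manifold and a space with polynomial covering numbers [Leung et al., 2026a]. Those proofs transfer the regularity of dual potentials from one space to the other. The convex penalty contains conditional expectations in both directions, so its linearization need not be regular in either variable.

**This paper.** We determine how far the convex relaxation adapts to the simpler space. For a source of dimension $d\ge3$, the minimax rates are as follows, up to logarithmic factors.

| Target | Lipschitz source ($s=1$) | Smooth source ($s=2$) |
|---|---|---|
| Any compact metric space | $n^{-1/(d+1)}$ | $n^{-2/(d+2)}$ |
| Covering dimension $d'>2$ | $n^{-1/(d+\frac{d'}{d'+2})}$ | $n^{-2/(d+\frac{2d'}{d'+2})}$ |
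| Euclidean, of unrestricted dimension | $n^{-2/(2d+1)}$ | $n^{-2/(d+1)}$ |

The original FW estimator attains all of them without knowing $d$, $s$ or the type of target.

**Contributions.**

1. **A bound that needs only one simple space.** Theorem 1 replaces the Wasserstein terms in (1) by rates that remain polynomial for arbitrary targets. It requires no densities, no distinctness of samples and no regularity of optimal plans.
2. **Matching lower bounds.** Theorem 2 shows that no estimator improves the exponents. For $s=1$, this holds with the metrics themselves as kernels and a quadratic feature cost.
3. **The exact range of the Wasserstein rate.** For Lipschitz costs and dimensions $d\le d'$, the exponent is $\min\{d',\,d+d'/(d'+2)\}$ (Corollary 1).

**Organization.** Section 2 introduces the model and the two regularity conditions. Section 3 gives the error bound, and Section 4 establishes its optimality. All proofs are in Appendix A.

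## 2 Methodology

**Notations.** Let $(S_X,d_X)$ and $(S_Y,d_Y)$ be compact metric spaces of diameter at most one, carrying laws $\mu=\mathbb P_X$ and $\nu=\mathbb P_Y$. Their set of couplings is $\Pi(\mu,\nu)$. We write $\mathcal N(S,r)$ for the least number of closed $r$-balls covering $S$. The kernels $K_X,K_Y$ are continuous and symmetric, the cost $c$ is continuous on $S_X\times S_Y$, and all three take values in $[0,1]$. The main examples are $K_X=\kappa(d_X)$, $K_Y=\kappa(d_Y)$ and the *feature cost* $c(x,y)=|f_X(x)-f_Y(y)|^2$.

**Convex fused transport.** For $\alpha\in[0,1]$ and $\pi\in\Pi(\mu,\nu)$, put

$$\Gamma_\pi(x,y)=\mathbb E_\pi[K_X(x,X)\mid Y=y]-\mathbb E_\pi[K_Y(y,Y)\mid X=x],$$

$$\mathcal L(\pi)=(1-\alpha)\int c\,d\pi+\frac\alpha2\|\Gamma_\pi\|^2_{L^2(\mu\otimes\nu)},\qquad V=\inf_{\pi\in\Pi(\mu,\nu)}\mathcal L(\pi).\tag{2}$$

By Lemma 1 of Chung [2025], the second term is the Hilbert–Schmidt penalty of that paper. The problem is symmetric in the two spaces, and we call the simpler one the source.

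**Regularity of the source.**

**Definition 1.** A function $\psi$ on a compact Euclidean set is *$L$-semiconcave* if $|\psi|\le L$ and each $x$ admits a vector $\nabla\psi(x)$ of norm at most $L$ such that, for all $x'$,

$$\psi(x')\le\psi(x)+\langle\nabla\psi(x),x'-x\rangle+L|x'-x|^2.$$

We take the admissible vector of least norm, which is a Borel choice.

**Assumption 1.** For some $L\ge1$, $s\in\{1,2\}$ and $d\ge s$, the corresponding condition below holds.

- **(S1)** $\mathcal N(S_X,r)\le Lr^{-d}$ for $0<r\le1$, and all the functions $c(\cdot,y)$ and $K_X(\cdot,x')$ are $L$-Lipschitz.
- **(S2)** $S_X\subset\mathbb R^d$ has the Euclidean metric, every $c(\cdot,y)$ is $L$-semiconcave, and $K_X=K_1-K_2$ with $K_1,K_2$ both $L$-semiconcave on $S_X\times S_X$.

**Proposition 1.** *Let $S_X$ be a compact subset of $\mathbb R^d$ or a closed connected smooth Riemannian manifold of dimension $d$, where $d\ge2$. Let $K_X=\kappa(d_X)$ with $\kappa$ monotone and $C^2$, and let $c$ be a feature cost with $f_X$ of class $C^2$. Then (S2) holds, in the manifold case after a passage to coordinates that changes neither the population problem nor the empirical one.*

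*Proof.* See Appendix A.1. □

**Complexity of the target.**

**Assumption 2.** For some $\beta\in[0,1]$ and every $t\in(0,1]$, there are Borel maps $\Phi,\Psi$ from $S_Y$ to a finite-dimensional Euclidean space, with $|\Phi|\le1$, such that

$$\iint\big(K_Y(y,y')-\langle\Phi(y),\Psi(y')\rangle\big)^2\,\nu(dy)\nu(dy')+t\int|\Psi|^2d\nu\le Lt^\beta.$$

**Proposition 2.** *Assumption 2 holds for every $\nu$ in the following cases.*

1. *With $\beta=0$ and $L=1$, for every kernel.*
2. *With $\beta=1$ and an absolute constant $L$, if $K_Y$ is positive semidefinite or of negative type. The latter means that $K_Y(y,y')=|\varphi(y)-\varphi(y')|^2$ for a Hilbert-valued map $\varphi$.*
3. *With $\beta=2/d'$ and $L=L(d',L')$, if $K_Y$ is $L'$-Lipschitz in each variable and $\mathcal N(S_Y,r)\le L'r^{-d'}$ for $0<r\le1$, where $d'>2$.*

*Proof.* See Appendix A.2. □

Case 2 includes the Euclidean distance and the kernels $e^{-|y-y'|}$ and $(1+|y-y'|)^{-p}$ in every dimension. It also includes diffusion and RKHS distances on graphs.

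## 3 Algorithm

We observe independent i.i.d. samples $X_1,\dots,X_{n_X}\sim\mu$ and $Y_1,\dots,Y_{n_Y}\sim\nu$, with empirical laws $\hat\mu,\hat\nu$ and $n_{\min}=\min\{n_X,n_Y\}\ge2$. Let $\hat K_X,\hat K_Y$ be the kernel matrices. The empirical objective is

$$\hat{\mathcal L}(\pi)=(1-\alpha)\sum_{i,j}c(X_i,Y_j)\pi_{ij}+\frac{\alpha}{2n_Xn_Y}\big\|n_Y\hat K_X\pi-n_X\pi\hat K_Y\big\|_F^2,\tag{3}$$

where $\pi\ge0$ has row sums $1/n_X$ and column sums $1/n_Y$. Denote its minimum by $\hat V$. This is the value of (2) at $(\hat\mu,\hat\nu)$ even when there are ties, since averaging over tied indices does not increase (3).

We use the algorithm of Chung [2025] unchanged. From any feasible $\pi^{(0)}$, step $t$ finds a feasible minimizer $\sigma^{(t)}$ of $\langle\nabla\hat{\mathcal L}(\pi^{(t)}),\cdot\rangle$ and sets

$$\pi^{(t+1)}=\frac{t}{t+2}\pi^{(t)}+\frac2{t+2}\sigma^{(t)}.$$

The output is $\hat\pi=\pi^{(T)}$, with $T\ge1$.

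**Consistency.** Put

$$a=\frac ds,\qquad D=\max\Big\{2,\ a+\frac1{1+\beta}\Big\},\qquad\Lambda=\log(n_X+n_Y).$$

**Theorem 1.** *Under Assumptions 1 and 2, there is $C=C(d,L)$ such that, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\big|\hat{\mathcal L}(\hat\pi)-V\big|\le\underbrace{\frac{8\alpha}{T+2}}_{\text{Optimization error}}+\underbrace{C\Lambda^3\Big(n_X^{-1/\max\{a,2\}}+n_Y^{-1/D}\Big)+2\sqrt{\frac{\log(2/\delta)}{n_{\min}}}}_{\text{Statistical error}}.$$

*The same bound without the last term holds for $\mathbb E|\hat{\mathcal L}(\hat\pi)-V|$.*

*Proof.* See Appendix A.3. □

The new part is the statistical term. The optimization term is a routine application of Jaggi [2013]. Theorem 1 also improves (1) in its original setting when the features and $\kappa$ are $C^2$ and $d\ge3$. Bounded densities force the Wasserstein terms in (1) to be at least of order $n^{-1/d}$, whereas $\beta=0$ already gives $n^{-2/(d+2)}\log^3n$.

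The proof converts a population optimizer into an empirical coupling by averaging over source cells at many scales. The number of target samples per cell controls the noise in the conditional means. We cancel part of this noise with unbiased weights close to one, and a telescoping sum over scales keeps the target marginal exact.

The weights adapt the self-balancing walk of Alweiss et al. [2021]; see also Dwivedi and Mackey [2024]. Balancing samples against Haar functions goes back to Dwivedi et al. [2019]. For $s=2$ we also use the parametrization of Minty [1962], and a correction depending only on one marginal, as Leung et al. [2026a] do for Gromov–Wasserstein distances.

## 4 Minimax Optimality

In this section $n_X=n_Y=n$ and $0<\alpha<1$. An estimator may know the spaces, the kernels, the cost and $\mu$.

**Theorem 2.** *Fix $s,d,\beta$ as above. There are constants $L,c_0>0$ with the following property. For every large $n$, there are finite spaces, a law $\mu$, a feature cost, kernels $K_X$ and $K_Y=d_Y$, and a family $\{\nu_\theta\}$ of target laws, all satisfying Assumptions 1 and 2, such that*

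$$\inf_{\tilde V}\ \sup_\theta\ \mathbb E\big|\tilde V-V(\mu,\nu_\theta)\big|\ge\frac{c_0\,n^{-1/D}}{(\log n)^2}.$$

*Moreover:*

1. *If $s=1$, then $K_X=d_X$ and both feature maps are $2$-Lipschitz.*
2. *If $\beta=1$, the target can be taken to be a Euclidean set.*
3. *If $\beta=2/d'$ with $d'>2$, the target can be taken to satisfy $\mathcal N(S_Y,r)\le2r^{-d'}$, in which case no Lipschitz bound on $f_Y$ is asserted.*

*Proof.* See Appendix A.4. □

In the hard instances, each target point carries one of $R$ labels. The penalty forces every source point to receive almost the same mixture of labels. The problem then contains $R$ transport problems, each observed through about $n/R$ samples. The largest $R$ for which the penalty is strong enough produces the term $1/(1+\beta)$.

**Corollary 1.** *Let $2\le d\le d'$, $d'>2$ and $L\ge8$. Consider all problems with $K_X=d_X$, $K_Y=d_Y$, $\mathcal N(S_X,r)\le Lr^{-d}$ and $\mathcal N(S_Y,r)\le Lr^{-d'}$, whose cost is $L$-Lipschitz in each variable. Up to logarithmic factors, the minimax risk for $V$ is*

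$$n^{-1/D_*},\qquad D_*=\min\Big\{d',\ d+\frac{d'}{d'+2}\Big\},$$

*and $\hat V$ attains it.*

*Proof.* See Appendix A.5. □

The Wasserstein exponent $d'$ is therefore optimal for this class exactly when $d'-d\le d'/(d'+2)$. For integer dimensions, this means $d'=d$.

**Scope.** Like (1), our results concern the optimal value. They do not bound the risk of the lifted plan of Chung et al. [2026]. The lower bounds are worst-case over the stated classes, and for $s=2$ they use a constant source kernel. We do not claim optimality on subclasses, such as two smooth manifolds, or at $\alpha\in\{0,1\}$.

## A Appendix

### A.1 Proof for Proposition 1

A monotone $C^2$ function of a Lipschitz semiconcave or semiconvex function is again of one of these two types. Since $|x-x'|$ is jointly convex, this settles the kernel in the Euclidean case. The functions $c(\cdot,y)$ are bounded in $C^2$, uniformly in $y$.

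On a manifold, $d_X/\sqrt2$ is the distance to the diagonal of $S_X\times S_X$. The distance to a closed set is locally semiconcave outside that set [Mantegazza and Mennucci, 2003]. Near the diagonal, $d_X^2$ is smooth, and Taylor's formula in a chart gives $d_X(x,x')=|M(x,x')(x-x')|$ for a smooth positive definite matrix $M$. This is a supremum of uniformly $C^2$ functions, so it is semiconvex. Hence $\kappa(d_X)$ is semiconcave or semiconvex near every point. A nonnegative smooth partition of unity gives $K_X=K_1-K_2$ with both terms Lipschitz and locally semiconcave.

Cover $S_X$ by finitely many closed coordinate balls, and place disjoint scaled copies of them in a subset of $\mathbb R^d$ of diameter one. Pull back $c$ and $K_X$, and lift $\mu$ by sending each point to the first ball containing it. This changes neither (2) nor (3). Definition 1 holds on each ball or product of balls. It holds between different components after increasing $L$, because they are a positive distance apart. □

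### A.2 Proof for Proposition 2

For case 1, take $\Phi=\Psi=0$.

For case 2, it suffices to find an exact bounded factorization in a separable Hilbert space. Finite-dimensional projections then make the squared error at most $t$, by dominated convergence. A positive semidefinite kernel has such a factorization with $\Phi=\Psi$. For negative type, translate so that $\varphi$ vanishes at some point. Then $|\varphi|\le1$, and we take

$$\Phi=(|\varphi|^2,1,\varphi)/\sqrt3,\qquad\Psi=\sqrt3\,(1,|\varphi|^2,-2\varphi).$$

For case 3, choose minimal $2^{-i}$-nets $E_i$ for $0\le i\le M$. Give each $z\in E_i$, $i\ge1$, a nearest parent $z^-\in E_{i-1}$. Let $y_M\in E_M$ be nearest to $y$, and let $y_{i-1}=y_i^-$. Choose $\lambda_i>0$ with $\lambda_i^2\propto2^{i(d'-2)/2}$ and $\sum_i\lambda_i^2=1$. For $z\in E_i$, set

$$\Phi_{i,z}(y)=\lambda_i\mathbf 1\{y_i=z\},\qquad\Psi_{i,z}=\lambda_i^{-1}\big(K_Y(z,\cdot)-K_Y(z^-,\cdot)\big),$$

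omitting the subtracted term when $i=0$. Then $|\Phi|=1$ and $\langle\Phi(y),\Psi(y')\rangle=K_Y(y_M,y')$. The squared error is $O(4^{-M})$, and

$$|\Psi|^2\le C\sum_i2^{i(d'-2)}\lambda_i^{-2}\le C2^{M(d'-2)}.$$

Take $2^{-M}\asymp t^{1/d'}$. □

### A.3 Proof for Theorem 1

Constants in this subsection depend only on $d$ and $L$.

#### Optimization error and concentration

The map $\pi\mapsto\Gamma_\pi$ is affine and $|\Gamma_\pi|\le1$. For a step of length $\gamma$ toward another feasible point, the remainder in the linearization of $\hat{\mathcal L}$ is therefore at most $2\alpha\gamma^2$. So the curvature constant satisfies $C_f\le4\alpha$. The FW bound $2C_f/(T+2)$ [Jaggi, 2013, Theorem 1] gives

$$0\le\hat{\mathcal L}(\hat\pi)-\hat V\le\frac{8\alpha}{T+2}.$$

Conditional expectation contracts $L^1$. Hence replacing the kernels by other $[0,1]$-valued kernels $K_X',K_Y'$ changes $\mathcal L(\pi)$ by at most

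$$\alpha\big(\|K_X-K_X'\|_{L^1(\mu\otimes\mu)}+\|K_Y-K_Y'\|_{L^1(\nu\otimes\nu)}\big).\tag{4}$$

Apply this on the index sets of (3). Including the change in the cost, replacing one $X_i$ changes $\hat V$ by at most $2/n_X$, and replacing one $Y_j$ changes it by at most $2/n_Y$. By McDiarmid's inequality,

$$|\hat V-\mathbb E\hat V|\le2\sqrt{\log(2/\delta)/n_{\min}}$$

with probability at least $1-\delta$. Both claims of the theorem thus follow from a bound on $|\mathbb E\hat V-V|$.

#### The lower bound on $\mathbb E\hat V$

For bounded Borel $H$, we have $\langle\Gamma_\pi,H\rangle_{\mu\otimes\nu}=\int c_H\,d\pi$, where

$$c_H(x,y)=\int K_X(x',x)H(x',y)\,\mu(dx')-\int K_Y(y',y)H(x,y')\,\nu(dy').$$

Since $\frac12\|\Gamma\|^2=\sup_H\{\langle\Gamma,H\rangle-\frac12\|H\|^2\}$ over continuous $H$, the objective is weakly lower semicontinuous. It therefore has a minimizer $\pi^*$.

Let $\pi_n$ be a measurable empirical minimizer. Its mean $\bar\pi=\mathbb E\pi_n$ belongs to $\Pi(\mu,\nu)$. Take the deterministic function $H=\Gamma_{\bar\pi}$, and define $\hat c_H$ as above using $\hat\mu,\hat\nu$. Then

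$$\hat V\ge\int\big((1-\alpha)c+\alpha\hat c_H\big)\,d\pi_n-\frac\alpha2\|H\|^2_{L^2(\hat\mu\otimes\hat\nu)}.$$

Hoeffding's inequality, conditionally on $(X_i,Y_j)$, and a union bound give

$$\mathbb E\max_{i,j}|\hat c_H-c_H|(X_i,Y_j)\le C\sqrt{\Lambda/n_{\min}}.$$

Since $\mathbb E(\hat\mu\otimes\hat\nu)=\mu\otimes\nu$, taking expectations yields

$$\mathbb E\hat V\ge\mathcal L(\bar\pi)-C\sqrt{\Lambda/n_{\min}}\ge V-C\sqrt{\Lambda/n_{\min}}.\tag{5}$$

#### Three lemmas for the upper bound

Put $F(x)=K_X(x,\cdot)\in L^2(\mu)$ and $G(y)=K_Y(y,\cdot)\in L^2(\nu)$. Let $K_+=0$ if $s=1$, and $K_+=K_1+K_2$ if $s=2$. For any law $\pi$ on $S_X\times S_Y$, with first marginal $\mu'$, define

$$A(\pi)=\mathbb E_\pi\big\|\mathbb E_\pi[F(X)\mid Y]\big\|^2,\qquad B(\pi)=\mathbb E_\pi\big\|\mathbb E_\pi[G(Y)\mid X]\big\|^2,$$

$$\mathcal F(\pi)=(1-\alpha)\int c\,d\pi+\frac\alpha2A(\pi)-\alpha\iint K_XK_Y\,d\pi\,d\pi+\alpha\int K_+\,d(\mu'\otimes\mu'+\mu'\otimes\mu-2\mu\otimes\mu).$$

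Expanding the square in (2) shows that $\mathcal L=\mathcal F+\frac\alpha2B$ on $\Pi(\mu,\nu)$.

On $\Pi(\hat\mu,\hat\nu)$ there are two discrepancies between $\hat{\mathcal L}$ and $\mathcal F+\frac\alpha2B$. The first is the $K_+$ term, whose expected absolute value is $O(n_X^{-1/2})$. The second is that $\hat{\mathcal L}$ uses empirical norms in $A$ and $B$. The resulting change in $A$ is at most

$$\max_{i,i'}\Big|\int K_X(X_i,\cdot)K_X(X_{i'},\cdot)\,d(\hat\mu-\mu)\Big|,$$

and similarly for $B$. Conditional Hoeffding bounds therefore give

$$\mathbb E\sup_{\pi\in\Pi(\hat\mu,\hat\nu)}\Big|\hat{\mathcal L}(\pi)-\mathcal F(\pi)-\frac\alpha2B(\pi)\Big|\le C\sqrt{\Lambda/n_{\min}}.\tag{6}$$

**Lemma 1 (Moving the source point).** *Let $(X,X',Y)$ be any random triple, and let $\pi,\pi'$ be the laws of $(X,Y)$ and $(X',Y)$.*

1. *If $X'$ and $Y$ are conditionally independent given $X$, then $B(\pi')\le B(\pi)$.*
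2. *If $s=1$, then $|\mathcal F(\pi')-\mathcal F(\pi)|\le C\,\mathbb E\,d_X(X,X')$.*
3. *If $s=2$, then, for a constant $C_1\ge1$,*
$$\mathcal F(\pi')-\mathcal F(\pi)\le\mathbb E\langle g_\pi(X,Y),X'-X\rangle+C_1\mathbb E|X'-X|^2.$$
*Here $g_\pi(x,y)=g^0(x,y,\pi(\cdot\mid y))+\int\chi(x,y;\cdot)\,d\pi$, where $g^0$ and $\chi$ are bounded by $C$ and do not depend on $\pi$.*

*Proof.* Part 1 is Jensen's inequality. Part 2 follows term by term from the Lipschitz bounds.

For part 3, write $K^\lambda=K_++\lambda K_X=(1+\lambda)K_1+(1-\lambda)K_2$. Let $(\bar X,\bar X',\bar Y)$ be an independent copy of the triple. Put $\lambda_1=\mathbb E[K_X(X,\xi)\mid Y]$ and $\lambda_2=-K_Y(Y,\bar Y)$, both of which lie in $[-1,1]$. Then

$$\begin{aligned}\mathcal F(\pi')-\mathcal F(\pi)={}&(1-\alpha)\mathbb E[c(X',Y)-c(X,Y)]+\alpha\,\mathbb E\int\big[K^{\lambda_1}(X',\xi)-K^{\lambda_1}(X,\xi)\big]\mu(d\xi)\\&+\alpha\,\mathbb E\big[K^{\lambda_2}(X',\bar X')-K^{\lambda_2}(X,\bar X)\big]+\frac\alpha2\mathbb E\big\|\mathbb E[F(X')-F(X)\mid Y]\big\|^2.\end{aligned}$$

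Definition 1 implies that $K_X$ is Lipschitz, so the last term is at most $C\,\mathbb E|X'-X|^2$. In the other terms, $c$, $K_1$ and $K_2$ have nonnegative coefficients, and we apply Definition 1 to each. The first two terms produce $g^0$. The third produces $\chi$, after exchanging the two copies in its $\bar X'-\bar X$ part. □

From now on, write $n=n_Y$ and set

$$k=\lfloor(a/D)\log_2n\rfloor,\qquad\tau_\ell=2^{-\ell/a},\qquad\varepsilon=\tau_k\in[n^{-1/D},\,2n^{-1/D}].$$

Let $\mathcal D_\ell$ be the set of dyadic subintervals of $[0,1)$ of length $2^{-\ell}$, and let $I_\ell(u)\in\mathcal D_\ell$ contain $u$.

**Lemma 2 (Cells of equal mass).** *Let $(X,Y)\sim\pi^*$. There is a uniform variable $U$ on $[0,1)$, conditionally independent of $Y$ given $X$, with the following property. Let $\mu_I$ be the law of $X$ given $U\in I$, and, given $(X,Y,U)$, draw $X^{(\ell)}$ from $\mu_{I_\ell(U)}$. Then, for $0\le\ell\le k$,*

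$$\mathbb E\,d_X(X,X^{(\ell)})^s\le C\Lambda\tau_\ell.$$

*If $s=2$, then also $\mathbb E\langle g_{\pi^*}(X,Y),X^{(\ell)}-X\rangle\le C\Lambda\tau_\ell$.*

*Proof.* If $s=1$, let $\zeta$ be the identity on $S_X$.

If $s=2$, put $v(x)=\mathbb E[g_{\pi^*}(X,Y)\mid X=x]$. Suppose that $(X,X')$ is exchangeable and that $X'$ is conditionally independent of $Y$ given $X$. Then

$$\mathbb E\langle g_{\pi^*}(X,Y),X'-X\rangle=-\tfrac12\mathbb E\langle v(X)-v(X'),X-X'\rangle.\tag{7}$$

The law of $(X',Y)$ is feasible, and its value of $B$ is at most $B(\pi^*)$. By optimality, its value of $\mathcal F$ is at least $\mathcal F(\pi^*)$. Lemma 1 now gives

$$\mathbb E\langle v(X)-v(X'),X-X'\rangle\le2C_1\mathbb E|X-X'|^2.$$

Let $E$ be the symmetric set of pairs with $\langle v(x)-v(x'),x-x'\rangle>2C_1|x-x'|^2$. Draw an independent $X''\sim\mu$, and take $X'=X''$ if $(X,X'')\in E$ and $X'=X$ otherwise. This pair is exchangeable, so the last display forces $(\mu\otimes\mu)(E)=0$.

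Define $\zeta(x)=(2C_1+1)x-v(x)$. Outside $E$ we have $\langle\zeta(x)-\zeta(x'),x-x'\rangle\ge|x-x'|^2$, and hence

$$|x-x'|+|v(x)-v(x')|\le C|\zeta(x)-\zeta(x')|.\tag{8}$$

For either value of $s$, the range of $\zeta$ has diameter at most $C$ and covering numbers at most $Cr^{-d}$. Nets with parents, as in Appendix A.2, give nested Borel partitions $\mathcal P_0,\dots,\mathcal P_k$ of this range. The partition $\mathcal P_0$ is trivial, and $\mathcal P_i$ has at most $C2^{id}$ cells of diameter at most $C2^{-i}$.

Assign to each cell an interval whose length is its probability under $\zeta(X)$, so that the intervals of the children partition that of their parent. Given $X$, draw $U$ uniformly from the interval of its finest cell.

The points $\zeta(X)$ and $\zeta(X^{(\ell)})$ share a cell of $\mathcal P_i$ unless the interior of $I_\ell(U)$ contains an endpoint of a level-$i$ interval. This has probability at most $C\min\{1,2^{id-\ell}\}\le C2^{is}\tau_\ell$, because $s\le d$. Therefore

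$$\mathbb E\,\mathrm{dist}\big(\zeta(X),\zeta(X^{(\ell)})\big)^s\le C2^{-ks}+C\sum_{i=1}^k2^{-is}2^{is}\tau_\ell\le C\Lambda\tau_\ell.$$

This proves the case $s=1$. The law of $(X,X^{(\ell)})$ is $2^{-\ell}\sum_{I\in\mathcal D_\ell}\mu_I\otimes\mu_I$, which is symmetric and absolutely continuous with respect to $\mu\otimes\mu$. So (7) and (8) give both claims for $s=2$. □

**Lemma 3 (Unbiased balancing weights).** *Let $\phi:S_Y\to\mathbb R^r$ be Borel with $|\phi|\le1$, and let $0<\gamma\le1$. Write $\phi_j=\phi(Y_j)$, and define*

$$Z_0=0,\qquad w_j=1-\gamma\langle\phi_j,Z_{j-1}\rangle,\qquad Z_j=Z_{j-1}+w_j\phi_j-\mathbb E\phi_1.$$

1. *$\mathbb E[w_j\mid Y_j]=1$, $\mathbb E[w_j^2\mid Y_j]\le2$ and $\mathbb EZ_nZ_n^\top\preceq\gamma^{-1}\mathrm{Id}$.*
2. *$\mathbb P(|w_j-1|>\theta)\le2e^{-\theta^2/(4\gamma)}$ for $0<\theta\le1$.*
3. *For every square-integrable $h$ with values in a separable Hilbert space,*
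$$\mathbb E\Big\|\frac1n\sum_jw_jh(Y_j)-\mathbb Eh(Y_1)\Big\|^2\le\frac4n\,\mathbb E\|h(Y_1)\|^2.$$

*Proof.* Put $\Sigma=\mathbb E\phi_1\phi_1^\top$ and $M_j=\mathrm{Id}-\gamma\phi_j\phi_j^\top$. Then

$$Z_j=M_jZ_{j-1}+\phi_j-\mathbb E\phi_1,\qquad M_j^2\preceq M_j.$$

Since $Z_{j-1}$ is independent of $Y_j$, induction gives $\mathbb EZ_j=0$ and

$$\mathbb EZ_jZ_j^\top\preceq\gamma^{-1}\mathbb EM_j^2+\Sigma\preceq\gamma^{-1}\mathrm{Id}.$$

Part 1 follows.

Next we show by induction that $\mathbb Ee^{\langle u,Z_j\rangle}\le e^{|u|^2/\gamma}$ for $|u|\le1/2$. With $z=\langle u,\phi_j\rangle$, we have $|M_ju|^2\le|u|^2-\gamma z^2$. Conditioning on $Y_j$, and using $e^{z-z^2}\le1+z$ for $|z|\le1/2$, gives

$$\mathbb Ee^{\langle u,Z_j\rangle}\le e^{|u|^2/\gamma}e^{-\mathbb Ez}\,\mathbb Ee^{z-z^2}\le e^{|u|^2/\gamma}.$$

Part 2 is Chernoff's bound, conditionally on $Y_j$, with $u=\pm\theta\phi_j/2$.

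For part 3, it suffices to treat scalar $h$. Decompose $h=\langle u,\phi\rangle+h^\perp$ with $\int h^\perp\phi\,d\nu=0$. The variables $w_jh^\perp(Y_j)-\int h^\perp d\nu$ are martingale differences. Their sum has second moment at most $2n\int(h^\perp)^2d\nu$.

The other component contributes $\langle u,Z_n\rangle$. Write $Z_j=(\mathrm{Id}-\gamma\Sigma)Z_{j-1}+\xi_j$, where

$$\xi_j=w_j\phi_j-\mathbb E[w_j\phi_j\mid Y_1,\dots,Y_{j-1}]$$

is a martingale difference with covariance at most $2\Sigma$. Thus

$$\mathbb EZ_nZ_n^\top\preceq2\sum_{i=0}^{n-1}(\mathrm{Id}-\gamma\Sigma)^i\,\Sigma\,(\mathrm{Id}-\gamma\Sigma)^i\preceq2n\Sigma.$$

Since $\int h^2d\nu=u^\top\Sigma u+\int(h^\perp)^2d\nu$, combining the two contributions proves part 3. □

#### The upper bound on $\mathbb E\hat V$

**Step 1: a plan with target marginal $\hat\nu$.** With $U$ from Lemma 2, let

$$p_I(y)=\mathbb P(U\in I\mid Y=y),\qquad r_\ell(u,y)=2^\ell p_{I_\ell(u)}(y).$$

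For $0\le\ell\le k$, define

$$q_\ell=\frac{\tau_\ell^{-1}}{\sum_{i=0}^k\tau_i^{-1}}\asymp\frac\varepsilon{\tau_\ell},\qquad\lambda_\ell=\sum_{i=\ell}^kq_i.$$

For $1\le\ell\le k$, define

$$\gamma_\ell=\frac{q_{\ell-1}^2}{96\Lambda},\qquad t_\ell=\frac{2^\ell}{n\gamma_\ell}.$$

Take $\Phi_\ell,\Psi_\ell$ from Assumption 2 at $t=t_\ell$ if $t_\ell\le1$, and take them to be zero otherwise. Let $w_j^\ell$ be the weights of Lemma 3 for $\gamma_\ell$ and

$$\phi(y)=2^{-1/2}\big(p_I(y)\,(1,\Phi_\ell(y))\big)_{I\in\mathcal D_\ell}.$$

This vector has norm at most one, because $\sum_Ip_I=1$. Put $w_j^0=1$ and

$$\omega_{j\ell}=\lambda_\ell w_j^\ell-\lambda_{\ell+1}w_j^{\ell+1},$$

where the second term is absent for $\ell=k$. Then

$$\sum_\ell\omega_{j\ell}=1,\qquad\mathbb E[\omega_{j\ell}\mid Y_j]=q_\ell,\qquad\mathbb E\omega_{j\ell}^2\le8.$$

Let $\mathcal G$ be the event that $|w_j^\ell-1|\le q_{\ell-1}/2$ for all $j$ and all $\ell\ge1$. Lemma 3 gives $\mathbb P(\mathcal G^c)\le2nke^{-6\Lambda}\le2n^{-4}$. On $\mathcal G$, every $\omega_{j\ell}$ is nonnegative, because $q_\ell$ is increasing.

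On $\mathcal G$, and given the sample, perform the following experiment.

1. Choose $j$ uniformly, set $Y^\circ=Y_j$, and choose $\ell$ with probability $\omega_{j\ell}$.
2. Draw $(X^\circ,U^\circ)$ from the law of $(X,U)$ given $Y=Y_j$.
3. Draw $\tilde U$ uniformly from $I_\ell(U^\circ)$.
4. Draw $\tilde X$ from $\mu_{\tilde U}$, where $\mu_u$ is the law of $X$ given $U=u$.

Write $\tilde{\mathbb E}$ for expectation in this experiment. Let $\tilde\pi$ be the law of $(\tilde X,Y^\circ)$, with marginals $\tilde\mu$ and $\hat\nu$. The law of $(X^\circ,Y^\circ)$ is $\pi^\circ=\frac1n\sum_j\pi^*(\cdot\mid Y_j)\otimes\delta_{Y_j}$, which is also defined outside $\mathcal G$.

**Step 2: the term $\mathcal F$.** For deterministic bounded $\psi$,

$$\tilde{\mathbb E}\,\psi(X^\circ,\tilde X,Y^\circ)=\frac1n\sum_{j,\ell}\omega_{j\ell}\,\mathbb E[\psi(X,X^{(\ell)},Y)\mid Y=Y_j].$$

Unbiasedness of the weights, with Cauchy–Schwarz on $\mathcal G^c$, gives

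$$\mathbb E\big[\mathbf 1_{\mathcal G}\tilde{\mathbb E}\psi\big]=\sum_\ell q_\ell\,\mathbb E\psi(X,X^{(\ell)},Y)+O(\|\psi\|_\infty/n).\tag{9}$$

The quantity $\mathcal F(\pi^\circ)$ is a bounded V-statistic of order two in the $Y_j$. Hence $\mathbb E\mathcal F(\pi^\circ)=\mathcal F(\pi^*)+O(1/n)$.

If $s=2$, the plans $\pi^\circ$ and $\pi^*$ have the same conditional laws given $Y$, so $g_{\pi^\circ}-g_{\pi^*}=\int\chi\,d(\pi^\circ-\pi^*)$. At a point $(x,Y_j)$, and conditionally on $Y_j$, this is an average of bounded terms, all but one of which are independent and centered. Therefore

$$\mathbb E\int|g_{\pi^\circ}-g_{\pi^*}|\,d\pi^\circ\le Cn^{-1/2}.$$

Apply Lemma 1 to $(X^\circ,\tilde X,Y^\circ)$, and then use (9) and Lemma 2. For either value of $s$,

$$\mathbb E\big[\mathbf 1_{\mathcal G}\big(\mathcal F(\tilde\pi)-\mathcal F(\pi^*)\big)\big]\le C\Lambda\sum_\ell q_\ell\tau_\ell+Cn^{-1/2}\le C\Lambda^2\varepsilon.\tag{10}$$

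**Step 3: the term $B$.** On the whole sample space, define

$$(\rho(u),b(u))=\frac1n\sum_{j,\ell}\omega_{j\ell}\,r_\ell(u,Y_j)\,(1,G(Y_j))\in\mathbb R\oplus L^2(\nu).$$

Its mean is $(1,\bar b(u))$, where $\bar b(u)=\sum_\ell q_\ell\,\mathbb E[G(Y)\mid U\in I_\ell(u)]$. By Jensen's inequality and the conditional independence in Lemma 2,

$$\|\bar b\|\le1,\qquad\int_0^1\|\bar b\|^2du\le B(\pi^*).$$

For $I\in\mathcal D_\ell$, let

$$e_I=(e_I^0,e_I^1)=\frac1n\sum_jw_j^\ell\,p_I(Y_j)(1,G(Y_j))-\mathbb E\big[p_I(Y)(1,G(Y))\big],$$

and put $e_\ell(u)=2^\ell e_{I_\ell(u)}$. Let $P_\ell$ denote averaging over the intervals of $\mathcal D_\ell$, with $P_{-1}=0$. Summation by parts and the identity $P_{\ell-1}r_\ell=r_{\ell-1}$ give

$$(\rho-1,\ b-\bar b)=\sum_{\ell=0}^k\lambda_\ell(P_\ell-P_{\ell-1})e_\ell.\tag{11}$$

The summands are orthogonal in $L^2(du)$. Hence

$$\mathbb E\int\big((\rho-1)^2+\|b-\bar b\|^2\big)du\le\sum_{\ell=0}^kN_\ell,\qquad N_\ell:=2^\ell\sum_{I\in\mathcal D_\ell}\mathbb E\|e_I\|^2.$$

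Clearly $N_0\le1/n$. For $\ell\ge1$, part 1 of Lemma 3 gives

$$\mathbb E(e_I^0)^2\le\frac2{\gamma_\ell n^2}.\tag{12}$$

Write $G(y)=\langle\Phi_\ell(y),\Psi_\ell(\cdot)\rangle+h_\ell(y)$. Apply part 1 of Lemma 3 to the first summand, and part 3 to $p_Ih_\ell$. This gives

$$\mathbb E\|e_I^1\|^2\le\frac4{\gamma_\ell n^2}\int|\Psi_\ell|^2d\nu+\frac8n\int p_I^2\|h_\ell\|^2d\nu.$$

If $t_\ell\le1$, summing over $I$ and using Assumption 2 yields

$$N_\ell\le C\frac{2^\ell}n\Big(t_\ell+t_\ell\int|\Psi_\ell|^2d\nu+\int\|h_\ell\|^2d\nu\Big)\le C\frac{2^\ell}n\,t_\ell^\beta.$$

If $t_\ell>1$, part 3 alone gives $N_\ell\le C2^\ell/n$, so the final bound still holds. Thus

$$N_\ell\le C\Lambda\Big(\frac{\tau_\ell^{-a}}n\Big)^{1+\beta}\Big(\frac{\tau_\ell}\varepsilon\Big)^{2\beta}.$$

The right side is a power of $\tau_\ell\in[\varepsilon,1]$, so it is largest at an endpoint. At $\tau_\ell=\varepsilon$ it is at most $C\Lambda\varepsilon$, because $n\ge\varepsilon^{-a-1/(1+\beta)}$. At $\tau_\ell=1$ it is at most $C\Lambda\varepsilon^2$, because $n\ge\varepsilon^{-2}$. Consequently $\sum_\ell N_\ell\le C\Lambda^2\varepsilon$.

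On $\mathcal G$, the function $\rho$ is the density of $\tilde U$, and $\|b\|\le\rho$. Jensen's inequality gives $B(\tilde\pi)\le\int\|b\|^2/\rho\,du$, with $0/0=0$. Moreover,

$$\frac{\|b\|^2}\rho=2\langle b,\bar b\rangle-\rho\|\bar b\|^2+\frac{\|b-\rho\bar b\|^2}\rho\le\|\bar b\|^2+\Xi,$$

where

$$\Xi=2\langle b-\bar b,\bar b\rangle-(\rho-1)\|\bar b\|^2+8\big(\|b-\bar b\|^2+(\rho-1)^2\big).$$

For $\rho\ge1/2$ this follows from the triangle inequality. For $\rho<1/2$, use $\|b-\rho\bar b\|^2/\rho\le4\rho\le8(\rho-1)^2$.

On the whole sample space, $\Xi\ge-1$, and its linear part has mean zero. Therefore

$$\mathbb E\big[\mathbf 1_{\mathcal G}\big(B(\tilde\pi)-B(\pi^*)\big)\big]\le8\sum_\ell N_\ell+\mathbb P(\mathcal G^c)\le C\Lambda^2\varepsilon.\tag{13}$$

**Step 4: the source marginal is nearly $\mu$.** On $\mathcal G$ we have $\tilde\mu=\int\rho(u)\mu_u\,du$. Write $I^-$ for the dyadic parent of $I$. Since $e^0_{[0,1)}=0$, identity (11) gives

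$$\tilde\mu-\mu=\sum_{\ell=1}^k\lambda_\ell\sum_{I\in\mathcal D_\ell}e_I^0\,(\mu_I-\mu_{I^-}).$$

The inequality $\mu_I\le2\mu_{I^-}$ and Lemma 2 imply

$$\sum_{I\in\mathcal D_\ell}W_1(\mu_I,\mu_{I^-})\le2^{\ell+1}\,\mathbb E\,d_X(X,X^{(\ell-1)})\le C\Lambda2^\ell\tau_\ell^{1/2}.$$

Kantorovich–Rubinstein duality and (12) now give

$$\mathbb E\big[\mathbf 1_{\mathcal G}W_1(\tilde\mu,\mu)\big]\le C\Lambda^{3/2}\sum_{\ell=1}^k\frac{\tau_\ell^{3/2-a}}{n\varepsilon}\le C\Lambda^{5/2}\varepsilon.\tag{14}$$

For the last inequality, check the two endpoints again, using $n\ge\varepsilon^{-a-1/2}$ and $n\ge\varepsilon^{-2}$.

**Step 5: replacing $\tilde\mu$ by $\hat\mu$.** We move $\tilde X$ to a point $\hat X\sim\hat\mu$, conditionally independently of $Y^\circ$ given $\tilde X$. The law $\pi'$ of $(\hat X,Y^\circ)$ then belongs to $\Pi(\hat\mu,\hat\nu)$, and $B(\pi')\le B(\tilde\pi)$.

If $s=1$, use a $W_1$-optimal coupling. By Lemma 1,

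$$\mathcal F(\pi')-\mathcal F(\tilde\pi)\le CW_1(\tilde\mu,\mu)+CW_1(\mu,\hat\mu).$$

The covering bound in (S1) implies $\mathbb EW_1(\mu,\hat\mu)\le C\Lambda n_X^{-1/\max\{d,2\}}$ [Boissard and Le Gouic, 2014].

If $s=2$, put

$$\vartheta(x)=x-\frac1{2C_1}\tilde{\mathbb E}\big[g_{\tilde\pi}(\tilde X,Y^\circ)\mid\tilde X=x\big],\qquad\sigma=\vartheta_\#\tilde\mu.$$

The law $\sigma$ is supported in a deterministic ball of radius $C$ containing $S_X$. Draw $\hat X$ given $\vartheta(\tilde X)$ from a $W_2$-optimal coupling of $\sigma$ and $\hat\mu$. Completing the square in Lemma 1 gives

$$\begin{aligned}\mathcal F(\pi')-\mathcal F(\tilde\pi)&\le C_1\tilde{\mathbb E}\big[|\hat X-\vartheta(\tilde X)|^2-|\tilde X-\vartheta(\tilde X)|^2\big]\\&\le C_1\big[W_2^2(\hat\mu,\sigma)-W_2^2(\tilde\mu,\sigma)\big]\\&\le CW_1(\tilde\mu,\mu)+C_1\sup_{\sigma'}\big|W_2^2(\hat\mu,\sigma')-W_2^2(\mu,\sigma')\big|,\end{aligned}$$

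where $\sigma'$ ranges over all laws on that ball.

Center the ball at the origin. By Kantorovich duality, the supremum is at most

$$\Big|\int|x|^2d(\hat\mu-\mu)\Big|+2\sup_\varphi\Big|\int\varphi\,d(\hat\mu-\mu)\Big|,$$

where $\varphi$ ranges over convex $C$-Lipschitz functions on the ball with $\varphi(0)=0$. This class has sup-norm metric entropy $O(r^{-d/2})$ at radius $r$ [Bronshtein, 1976]. Dudley's entropy bound makes the expectation at most $C\Lambda n_X^{-2/\max\{d,4\}}$, as in Chizat et al. [2020].

In both cases, $\hat V\le\hat{\mathcal L}(\pi')$ on $\mathcal G$, and $\hat V\le1$ always. Combining this step with (6), (10), (13) and (14) gives

$$\mathbb E\hat V-V\le C\Lambda^3\big(n_X^{-1/\max\{a,2\}}+n_Y^{-1/D}\big).$$

Together with (5), this proves Theorem 1. □

### A.4 Proof for Theorem 2

Suppose first that $a+1/(1+\beta)<2$, so that $D=2$. Take a one-point source, $S_Y=\{0,1\}$, $f_X=0$, $f_Y(y)=y$ and $\nu=\mathrm{Bernoulli}(p)$, with the metrics as kernels. Then

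$$V=(1-\alpha)p+\frac\alpha2p(1-p).$$

Le Cam's two-point bound at $p=1/2$ and $p=1/2+1/(4\sqrt n)$ gives a risk of order at least $n^{-1/2}$.

Now let $D=a+1/(1+\beta)\ge2$. We reduce the problem to estimating an $\ell_1$ norm. Reductions of this kind are used for OT by Niles-Weed and Rigollet [2022] and, with paired atoms, by Leung et al. [2026b]. The additional ingredient here is the set of labels.

**Source and cost.** Let $m$ be even, let $R\ge64$ be a power of two, and put $N=mR$. The law $\mu$ is uniform on points $x_1,\dots,x_m$, and we call $x_{2i-1}$ and $x_{2i}$ partners. The target is $S_Y=[m]\times[R]$, and its second coordinate is the label.

- If $s=1$, give distinct source points distance $h=m^{-1/d}$, and let $K_X=d_X$. With orthonormal vectors $e_i,e_z'$, put $f_X(x_i)=he_i/2$ and $f_Y(i,z)=(e_i+e'_z)/2$. Set $\tau=h/2$.
- If $s=2$, take the $x_i$ in a grid of spacing $h\asymp m^{-1/d}$ and diameter at most one, with partners adjacent. Put $K_X=0$, $f_X(x)=x$ and $f_Y(i,z)=x_i$. Set $\tau=h^2$.

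In both cases Assumption 1 holds and $\tau\asymp m^{-1/a}$. Up to an additive constant, $c(x_i,(i',z))$ equals $0$ if $i=i'$, equals $\tau$ for partners, and is at least $\tau$ otherwise.

For $\theta\in[-1,1]^{[m/2]\times[R]}$, put

$$\nu_\theta(2i-1,z)=\frac{1+\theta_{iz}}N,\qquad\nu_\theta(2i,z)=\frac{1-\theta_{iz}}N,\qquad\Delta(\theta)=\frac2N\sum_{i,z}|\theta_{iz}|.$$

The label is uniform under every $\nu_\theta$, and $\Delta(\theta)$ is the $\ell_1$ distance from $\nu_\theta$ to the uniform law.

**Target metric.** Give distinct points $(i,z)$ and $(i',z')$ the distance $M_{zz'}$. Let $H$ be the symmetric Sylvester–Hadamard matrix of order $R$, so that $H_{zz'}=\pm1$ and $H^2=R\,\mathrm{Id}$. Put $\eta=R^{-\beta/2}$. We use three choices of $M$.

*(I) General $\beta$.* Take $M_{zz'}=(3+\eta H_{zz'})/4$. All distances lie in $[1/2,1]$, so this is a metric.

To check Assumption 2 for $t\ge1/R$, take $\Phi=1$ and $\Psi=3/4$. The squared error is at most $\eta^2+2/N\le3t^\beta$. For $t<1/R$, write $y=(i,z)$ and use the exact factorization

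$$\Phi(y)=\frac1{\sqrt3}(1,e_z,e_y),\qquad\Psi(y)=\sqrt3\Big(\frac34,\ \frac\eta4He_z,\ -M_{zz}e_y\Big).$$

It satisfies $t|\Psi|^2\le CtR^{1-\beta}\le Ct^\beta$.

*(II) Euclidean target, $\beta=1$.* Take $M_{zz'}=1-\frac12\mathbf 1\{z=z'\}$. This metric is realized by the points $(e_y/\sqrt8,\ \sqrt{3/8}\,e_z)$, so Proposition 2 applies.

*(III) Covering dimension $d'$, $\beta=2/d'$.* Take $M_{zz'}=\eta(3+H_{zz'})/4$ for $z\ne z'$, and $M_{zz}=\eta_0:=N^{-1/d'}\le\eta$. Distances between different labels lie in $[\eta/2,\eta]$, so the triangle inequality holds. The covering number is $1$ for $r\ge\eta$, at most $R=\eta^{-d'}$ for $\eta_0\le r<\eta$, and at most $N=\eta_0^{-d'}$ otherwise. Thus $\mathcal N(S_Y,r)\le r^{-d'}$ for $r\le1$, and Proposition 2 applies.

In (I) and (II), both feature maps are $2$-Lipschitz. In all three cases,

$$|Mv|\ge\tfrac18R^{(1-\beta)/2}|v|\qquad\text{whenever }\textstyle\sum_zv_z=0.\tag{15}$$

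For (I) and (II) this is immediate. In (III), $M$ differs from $\eta(3\cdot\mathbf 1\mathbf 1^\top+H)/4$ by a diagonal matrix of norm at most $\eta$, and $\sqrt R/4-1\ge\sqrt R/8$.

**Lemma 4.** *There is a number $V_0$, independent of $\theta$, such that*

$$\Big|V(\mu,\nu_\theta)-V_0-\frac{1-\alpha}2\tau\Delta(\theta)\Big|\le\frac8\alpha\tau^2R^{1+\beta}+\frac{2\tau}m+\frac2N.$$

*Proof.* Change the diagonals of the kernels so that $K_X$ is a constant $k_0$ and $K_Y((i,z),(i',z'))=M_{zz'}$ everywhere. By (4), this changes the value by at most $2\tau/m+2/N$.

For a coupling $\pi$, let $p_x\in\mathbb R^R$ be the conditional law of the label given $X=x$. Its average over $x$ is the uniform vector $u$. Now $\Gamma_\pi(x,(i,z))=k_0-(Mp_x)_z$, so

$$\|\Gamma_\pi\|^2=\frac1R|k_0\mathbf 1-Mu|^2+\frac1R\mathbb E|M(p_X-u)|^2.$$

Let $V_0$ collect the contributions to $\mathcal L$ of the first term and of the additive constant in the cost. By (15) and Cauchy–Schwarz, the second term is at least $\lambda w^2$, where

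$$w=\mathbb E\|p_X-u\|_1,\qquad\lambda=R^{-1-\beta}/64.$$

Write $Y=(J,Z)$ and $P=\pi(X\ne x_J)$. The laws of $(X,Z)$ and $(x_J,Z)$ are within $2P$ in $\ell_1$. Their distances from the uniform law are $w$ and $\Delta(\theta)$, respectively. Hence $2P\ge\Delta(\theta)-w$, and

$$\mathcal L(\pi)-V_0\ge\frac{1-\alpha}2\tau\big(\Delta(\theta)-w\big)+\frac\alpha2\lambda w^2\ge\frac{1-\alpha}2\tau\Delta(\theta)-\frac{\tau^2}{8\alpha\lambda}.$$

Conversely, match each $(i,z)$ to $x_i$, except that any mass above $1/N$ goes to the partner of $x_i$. This coupling has $p_x=u$ for all $x$, and it moves mass $\Delta(\theta)/2$. Its objective is $V_0+\frac{1-\alpha}2\tau\Delta(\theta)$. □

**Two priors.** For each even $q\ge2$, there are two laws on $[-1,1]$ whose moments agree up to order $q$ and whose first absolute moments differ by at least $c_1/q$, where $c_1>0$ is absolute [Lepski et al., 1999; Cai and Low, 2011]. Take an even $q\in[\log n,\log n+2]$. Draw the coordinates of $\theta$ independently from one law or from the other.

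Suppose that $N\ge n$. An observation selects one of the $N/2$ pairs uniformly, and then one of its two points with probabilities $(1\pm\theta_{iz})/2$. Condition on the selected pairs. If none is selected more than $q$ times, the likelihood has degree at most $q$ in each coordinate of $\theta$, so the two mixtures coincide. Their total variation distance is therefore at most

$$\frac N2\binom n{q+1}\Big(\frac2N\Big)^{q+1}\le\frac{n2^q}{(q+1)!}=o(1).$$

Under either prior, $\Delta(\theta)$ has variance at most $2/N$.

**Choice of parameters.** Set $m=2\lceil(C_2n\log n)^{a/D}\rceil$, so that $\tau\asymp(C_2n\log n)^{-1/D}$. Let $R$ be the largest power of two satisfying

$$R^{1+\beta}\le\frac{c_2}{\tau\log n}.\tag{16}$$

Then $R\to\infty$. Choose $c_2$ small enough that the first error term in Lemma 4 is at most $(1-\alpha)c_1\tau/(16q)$. Since $N=mR\gtrsim\tau^{-D}/\log n$, we can then choose $C_2$ so that $N\ge n$. The other two error terms are $o(\tau/q)$.

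With probability tending to one, $V(\mu,\nu_\theta)$ now lies in one of two intervals, according to the prior. These intervals are separated by at least $(1-\alpha)c_1\tau/(4q)$. An estimator with error less than half this gap identifies the prior. The two mixtures have total variation distance $o(1)$, so every such test has average error probability at least $1/2-o(1)$. The minimax risk is therefore at least a constant multiple of

$$\frac\tau{\log n}\gtrsim\frac{n^{-1/D}}{(\log n)^2}.\qquad\square$$

### A.5 Proof for Corollary 1

Put $D=d+d'/(d'+2)$. Theorem 1 and Proposition 2 give the upper bound $Cn^{-1/D}\log^3n$.

For the other branch, note that $\mathcal F+\frac\alpha2B$ is symmetric in the two spaces when $s=1$. Starting from $\pi^*$, move first $X$ and then $Y$ along $W_1$-optimal couplings to the empirical laws. Parts 1 and 2 of Lemma 1, together with (6), give

$$\mathbb E\hat V-V\le C\,\mathbb E\big[W_1(\mu,\hat\mu)+W_1(\nu,\hat\nu)\big]+C\sqrt{\Lambda/n}\le C\Lambda n^{-1/d'}.$$

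Inequality (5) and concentration give the same bound for $\mathbb E|\hat V-V|$.

For the lower bound, use construction (III) with $s=1$ and $m=2\lceil(C_2n\log n)^{d/D_*}\rceil$. Let $R$ be the largest power of two that satisfies both (16) and $R\le64h^{d-d'}$. For large $n$, we have $R\ge64$.

Since $N\le64h^{-d'}$, all nonzero target distances are at least $\eta_0/2\ge h/16$. The cost has oscillation $h/2$, so it is $8$-Lipschitz in each variable. The instance therefore belongs to the stated class. Finally,

$$N\gtrsim\min\Big\{\frac{h^{-D}}{\log n},\ h^{-d'}\Big\}\ge\frac{h^{-D_*}}{\log n}\ge C_2n,$$

so $N\ge n$ for a suitable $C_2$. Lemma 4 and the two priors of Appendix A.4 give a risk of at least a constant multiple of $h/\log n\gtrsim n^{-1/D_*}(\log n)^{-2}$. □
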